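\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bPsi}{\mathbf\Psi}

\begin{document}

\title{Sieve Two-Stage Least Squares in Severely Ill-Posed Models: Divergence with Few Basis Functions, Consistency with Many Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Sieve two-stage least squares (TSLS) is the standard estimator of a nonparametric structural function. Existing theory for severely ill-posed models lets the number $J$ of basis functions grow logarithmically and keeps the number $K$ of instruments proportional to $J$. We show that, with B-splines, both prescriptions fail in the leading examples: Gaussian copulas, exponential families, and random analytic densities. In these designs TSLS with $K=O(J)$ is inconsistent under every choice of $J$, for every analytic structural function except the polynomials that the splines reproduce. The data-driven estimator of Chen, Christensen and Kankanala diverges, and the coverage of their uniform confidence bands tends to zero. We then show that the opposite prescriptions work. With a large sieve and many more instruments than regressors, the many-instrument bias acts as a Tikhonov penalty. Unpenalized TSLS is then consistent in every identified design with a square-integrable density, however ill-posed. In the analytic designs the transition occurs at $J=(\log n)^{2+o(1)}$, and beyond it consistency holds if and only if $K/J\to\infty$. A data-driven smoothing step attains the minimax sup-norm rates for the structural function and its derivatives in all three families.

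\medskip\noindent
\textbf{Keywords:} Nonparametric instrumental variables, severe ill-posedness, Runge phenomenon, many instruments, implicit regularization, uniform confidence bands.
\end{abstract}

\section{Introduction}

Engel curves, demand functions and trade elasticities are often estimated from the restriction
\begin{equation}\label{model}
Y=h_0(X)+u,\qquad \E[u|W]=0,
\end{equation}
where $X$ is endogenous, $W$ is an instrument, and $h_0$ is left unspecified. The simplest estimator is a TSLS regression of $Y$ on $J$ B-splines of $X$, with $K$ B-splines of $W$ as instruments. It has no penalty and no constraint on its coefficients.

The accepted account of this estimator has two parts. First, $J$ is the regularization parameter. It should grow slowly, and only logarithmically when the model is severely ill-posed. Second, $K$ matters little once $K\ge J$, so it may be taken proportional to $J$. Chen, Christensen and Kankanala (2025, CCK hereafter) give the most complete version of this account. They select $J$ from the data, obtain minimax sup-norm rates in both the mild and the severe regime, and construct uniform confidence bands (UCBs).

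The account rests on \emph{stability conditions}, which require the sieve to be aligned with the unknown operator $Th=\E[h(X)|W]$. We ask what the estimator does when such conditions are not assumed. The severe regime is the natural place to ask, because an analytic joint density makes the singular values of $T$ decay exponentially. It therefore contains the first examples one would write down.

\paragraph{Our Results and their Practical Implications.}
We study three families of designs: Gaussian copulas, exponential families such as the truncated bivariate normal, and random perturbations of an arbitrary positive analytic density.

Our first contribution is an impossibility result. In these designs, \emph{no} choice of $J$ makes TSLS with $K=O(J)$ consistent, even a choice made with knowledge of $h_0$. With cubic splines this happens already for $h_0(x)=x^4$. When $J$ grows logarithmically, the error diverges faster than any power of $J$. In particular, CCK's estimator diverges and their UCBs have asymptotic coverage zero. Their Engel curve simulation design is one of the cases covered.

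Our second contribution is a consistency theorem with no stability, link or source condition, and with no knowledge of the degree of ill-posedness. The bias that many instruments induce in TSLS supplies the regularization that a small sieve does not. For example, $J\asymp n^{1/4}$ and $K\asymp n/(\log n)^2$ give $L^2$ consistency for every H\"older continuous $h_0$, in every identified design with a square-integrable density and regular marginals. For exponential families and random analytic densities the two results fit together as follows, over the range $J^3=o(n)$, $K\le n^{1-\epsilon}$:
\begin{center}
\begin{tabular}{lcc}\hline\hline
 & $K/J$ bounded & $K/J\to\infty$\\ \hline
$J\to\infty$, $J\le(\log n)^{2-\delta}$ & diverges & diverges\\
$J/(\log n)^2\to\infty$ & inconsistent & consistent\\ \hline
\end{tabular}
\end{center}
The usual advice puts the researcher in the upper left cell.

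Our third contribution is a procedure for the lower right cell. It fits a large TSLS regression and smooths the result, with a bandwidth read off from conventional standard errors. It attains the minimax sup-norm rate for $h_0$ and its derivatives in each of the three families, without being told the family or the smoothness of $h_0$.

\paragraph{Related Literature and our Theoretical Contributions.}
Newey and Powell (2003) and Ai and Chen (2003) obtain consistency by imposing compactness. Hall and Horowitz (2005) and Darolles, Fan, Florens and Renault (2011) use a Tikhonov penalty. Blundell, Chen and Kristensen (2007) introduce the sieve measure of ill-posedness and the stability condition. Versions of that condition underlie the rates in Chen and Reiss (2011), Horowitz (2011), Chen and Christensen (2018) and CCK. Chen and Pouzo (2012) allow either a slowly growing sieve or a large sieve with a penalty. Shen et al.\ (2025) note a different difficulty with the stability condition, which arises with observed covariates. To our knowledge, neither the inconsistency of spline TSLS in standard designs nor the consistency of large unpenalized sieves under arbitrary ill-posedness has been shown before.

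In numerical analysis, Seidman (1980) showed by a constructed example that least-squares projection for an ill-posed equation can diverge; see also Engl, Hanke and Neubauer (1996, Section 3.3). We show that divergence is the rule in standard statistical models, and that sampling noise and tuning do not rescue it when $K=O(J)$. The mechanism is a relative of Runge's phenomenon. The square-root scale in our proofs is the one in the stability barriers of Platte, Trefethen and Kuijlaars (2011) and Adcock, Hansen and Shadrin (2014).

That many instruments pull TSLS toward least squares is classical (Bekker, 1994). Jakobsen and Peters (2022) treat $k$-class estimators as penalized estimators, and Bishop (1995) shows that noise in regressors acts as a Tikhonov penalty. The closest work for model (\ref{model}) is Bibaut, Kallus and Lal (2024). They identify the many-instrument bias of the sample criterion, remove it by jackknifing, and then add a penalty. We show that the bias is itself a sufficient penalty. Our smoothing step is in the spirit of the mollifier method of Louis and Maass (1990).

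\paragraph{Outline.}
Section~\ref{s:proc} describes the procedures, Section~\ref{s:theory} states the results, and Section~\ref{s:concl} concludes. Appendix~\ref{a:basis} lists the standard facts we use. Appendix~\ref{a:proofs} contains all proofs.

\paragraph{Notation.}
The data $(X_i,Y_i,W_i)_{i=1}^n$ are IID, $X$ and $W$ take values in $[0,1]$, and $h_0$ is bounded. We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and inner product of $L^2[0,1]$ under Lebesgue measure, $\|\cdot\|_\infty$ for the sup-norm, and $|\cdot|$ for the Euclidean norm. In matrix expressions a function $v$ stands for the vector $(v(X_i))_{i\le n}$, and $Y$ and $u$ are the corresponding $n$-vectors. $\E_n$ is a sample average, $\Phi$ is the standard normal CDF, and ``wpa1'' means with probability approaching one. Positive constants $c,C$ may change from line to line and may depend on the data-generating process. With $j=\lceil p\rceil-1$, the H\"older ball $\mathcal H^p(M)$ consists of the functions whose derivatives of order $0,\dots,j$ are bounded by $M$ and which satisfy $|h^{(j)}(x)-h^{(j)}(y)|\le M|x-y|^{p-j}$.

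\section{Procedures}\label{s:proc}

\subsection{Review: Sieve TSLS and Data-driven UCBs}\label{s:review}

Fix spline orders $r,r'\ge1$. Let $\Psi_J$ be the splines of order $r$ on $m=2^l$ equal cells, so that $J=m+r-1$. Let $B_K$ be the analogous dyadic space of order $r'$. A pair $(J,K)$ of such dimensions is \emph{admissible} if $J\le K\le n$. Let $P$ be the $n\times n$ projection matrix onto $\{(b(W_i))_{i\le n}:b\in B_K\}$. The TSLS estimator is
\[
\hat h_{J,K}\in\arg\min_{s\in\Psi_J}|P(Y-s)|.
\]
Let $\psi$ be a vector of orthonormal basis functions for $\Psi_J$, and let $\bPsi$ have rows $\psi(X_i)'$. The minimizer is unique when $\bPsi'P\bPsi$ is nonsingular. We call the estimator \emph{consistent} if it is unique wpa1 and $\|\hat h_{J,K}-h_0\|\to_p0$.

CCK link $K=K(J)$ to $J$, increasingly and with $J\le K(J)\le CJ$. Write $\hat h_J=\hat h_{J,K(J)}$ and $\hat s_J=\min_{s\in\Psi_J\setminus\{0\}}|Ps|/|s|$. Their $\hat J_{\max}$ is the first grid point such that
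\begin{equation}\label{jmax}
J\sqrt{\log J}\le10\sqrt n\,\hat s_J
\end{equation}
holds there and fails at the next grid point. A Lepski-type comparison then selects a grid point $\tilde J\in[0.1(\log\hat J_{\max})^2,\hat J_{\max}]$.

To describe their band, write $\hat h_J(x)=\sum_ia_i(x)Y_i$ and let $\hat u_i$ be the residuals. Put $\hat\sigma_J^2(x)=\sum_ia_i(x)^2\hat u_i^2$ and $D_J^*(x)=\sum_ia_i(x)\hat u_i\varpi_i$, with IID standard normal multipliers $\varpi_i$. The band $C_n(x)$ is centered at $\hat h_{\tilde J}(x)$. With either of their two critical values, its half-width is at most
\begin{equation}\label{width}
(z^*+\hat A\theta^*)\hat\sigma_{\tilde J}(x)+\hat A\tilde J^{-\underline p},\qquad \hat A=\log\log\tilde J,
\end{equation}
where $\underline p>0$ is fixed. Here $z^*$ is the $1-\alpha$ quantile, given the data, of a supremum of the studentized $|D^*_J(x)|$ over $x$ and over candidates $J\le\hat J_{\max}$. Likewise $\theta^*$ is the $1-\hat\alpha$ quantile for the differences $D^*_J-D^*_{J_2}$, with $\hat\alpha=\min\{0.5,(\log\hat J_{\max}/\hat J_{\max})^{1/2}\}$. We use no other features of their procedure.

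\subsection{Problems with a Slowly Growing Sieve}

We first explain the results informally. On the first cell $[0,1/m]$ every spline is a polynomial. So $h_0-s$ has a component there, of size a power of $1/m$, that no $s\in\Psi_J$ can cancel. Near an endpoint, polynomials of degree $k$ resolve features of width $k^{-2}$. In an analytic design this component therefore leaves a trace of about $\exp(-\sqrt m)$ in the moment conditions, as long as $s$ has moderate norm. A spline with huge oscillating coefficients can mask the trace and bring the residual down to nearly $\exp(-m)$. TSLS looks only at the residual, so it prefers that spline.

Sampling noise works in the other direction. Given $W_1,\dots,W_n$, the criterion $|P(Y-s)|^2$ has expectation
\begin{equation}\label{ridge}
\big|P\big(T(h_0-s)(W_i)\big)_{i\le n}\big|^2+\sum_{i=1}^nP_{ii}\Var(Y-s(X)|W_i).
\end{equation}
The first term is of order $n$ and the second of order $K$. The second is thus a quadratic penalty with weight $K/n$. It is useful under two conditions. The ratio $K/J$ must be large, so that the criterion is close to (\ref{ridge}) in all $J$ directions. And $J$ must be large enough for some spline near $h_0$ to fit the moment conditions to within $\sqrt{K/n}$.

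\subsection{Procedure: Many Instruments, then Smoothing}\label{s:new}

Fix an integer $q\ge0$ and let $\omega(z)=(\sin z/z)^{2q+4}$. For an integer $k\ge1$, a function $v$ and a point $x\in[0,1]$, let $\pi$ be the polynomial of degree at most $q$ that minimizes $\int_0^1(v(y)-\pi(y))^2\omega(k(y-x))\,dy$. Set $S_k^av(x)=\pi^{(a)}(x)$ for $a=0,\dots,q$.

\begin{enumerate}
\item Compute $\hat h_{J,K}$ with $J\asymp n^{1/4}$ and $K\asymp n^{4/5}$.
\item For each $k\le\log n$, compute the largest unit-variance standard error $\mathrm{se}_k$, given by
\[
\mathrm{se}_k^2=\max_{a\le q}\ \sup_x\ (S_k^a\psi(x))'(\bPsi'P\bPsi)^{-1}(S_k^a\psi(x)).
\]
Let $\hat k$ be the largest such $k$ with $\sqrt K\,\mathrm{se}_k\le k^{-q-2}$. Put $\hat k=1$ if there is none or if the matrix is singular.
\item Estimate $h_0^{(a)}$ by $\check h_a=S^a_{\hat k}\hat h_{J,K}$.
\end{enumerate}

\section{Theory}\label{s:theory}

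\subsection{Assumptions}

Let $f$ be the density of $(X,W)$. It is convenient to work with the operator $Fv(w)=\int v(x)f(x,w)\,dx=f_W(w)Tv(w)$ on $L^2[0,1]$ and its adjoint $F^*$.

\begin{assumption}\label{as1}
(i) $f$ is square integrable, and its marginals are bounded above and away from zero; (ii) $T$ is injective.
\end{assumption}

\begin{assumption}\label{as2}
(i) $\E[u^2|W]\le\bar\sigma^2$ for a constant $\bar\sigma>0$; (ii) $\E[u^4|W]\le C$, and $\nu=u-\E[u|X,W]$ satisfies $\E[\nu^2|X,W]\ge c$ and $\E[\nu^4|X,W]\le C$.
\end{assumption}

\begin{assumption}\label{as3}
There are $D_0<\infty$ and $\chi\in C_c^\infty(0,1)$, orthogonal to all polynomials of degree less than $r$, such that $|\int_0^{1/m} h_0(x)\chi(mx)\,dx|\ge m^{-D_0}$ for all large $m=2^l$.
\end{assumption}

The positive results use only Assumptions \ref{as1} and \ref{as2}(i). Assumption~\ref{as3} says that $h_0$ does not agree with a low-degree polynomial to infinite order at zero. It holds if $h_0(x)=\pi(x)+bx^\gamma+o(x^\gamma)$ as $x\downarrow0$, where $\pi$ has degree less than $r$, $b\ne0$, and $\gamma>0$ is not in $\{1,\dots,r-1\}$. To see this, take $\chi$ not orthogonal to $x^\gamma$. In particular, it holds for every $h_0$ analytic on $[0,1]$ that is not a polynomial of degree less than $r$.

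The negative results and the rates concern the following designs. ``Analytic'' means real analytic on a neighborhood of the closed interval or square.

\begin{description}
\item[Design G (Gaussian copula).] $(\Phi^{-1}(X),\Phi^{-1}(W))$ is standard bivariate normal with correlation $\rho$, where $0<|\rho|<1$.
\item[Design E (exponential family).] $f(x,w)=g_1(x)g_2(w)e^{t(x)\theta(w)}$, where all four functions are analytic, $g_1,g_2>0$, and $t'$ and $\theta'$ do not vanish.
\item[Design A (random analytic density).] Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Let $f_0$ be any positive analytic density, and choose $\varrho\in(0,1)$ so that its Legendre coefficients are $O(\varrho^{j+l})$. Put
\[
f(x,w)=f_0(x,w)+\eta_0\sum_{j,l\ge1}\xi_{jl}\varrho^{j+l}L_j(x)L_l(w),
\]
where the $\xi_{jl}$ are IID uniform on $[-1,1]$ and $\eta_0>0$ is small enough that $f>0$. The density is drawn once, before sampling. Statements about Design A hold for almost every draw.
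\end{description}
Since $\eta_0$ may be arbitrarily small, designs of type A are dense among analytic densities. All three designs satisfy Assumption~\ref{as1}; injectivity follows from Lemma~\ref{l:mom}. CCK's Engel curve design is Design G with $\rho=0.52$ and $h_0(x)=\Phi(5x-2.5)$. Its $\nu$ is independent Gaussian noise, and it satisfies Assumptions \ref{as2} and \ref{as3}.

\subsection{Main Results: Inconsistency}

Put $\bar\lambda=2$ in Designs E and A, and $\bar\lambda=\infty$ in Design G.

\begin{theorem}\label{t:neg}
Let Assumptions \ref{as2} and \ref{as3} hold in Design G, E or A.
\begin{enumerate}
\item[(i)] Let $0<\lambda<\bar\lambda$, $\epsilon\in(0,1)$ and $B>0$. Then there is $J_0$ such that, wpa1,
\[
\|\hat h_{J,K}-h_0\|\ge J^B
\]
for all admissible pairs with $J_0\le J\le(\log n)^\lambda$ and $K\le n^{1-\epsilon}$, and for every minimizer.
\item[(ii)] Let $\lambda>1$. Then there is $c>0$ such that, wpa1,
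\[
\|\hat h_{J,K}-h_0\|^2\ge cJ/K
\]
for all admissible pairs with $J\ge(\log n)^\lambda$ at which the estimator is unique.
\end{enumerate}
\end{theorem}

The two ranges of $J$ overlap. So there is no intermediate $J$ at which bias and variance are both small.

\begin{corollary}\label{c:neg}
Under the conditions of Theorem~\ref{t:neg}, for every $\kappa\ge1$ there is $c>0$ such that
\[
\PP\Big(\inf_{(J,K):\,K\le\kappa J}\|\hat h_{J,K}-h_0\|\ge c\Big)\to1,
\]
where the infimum is over admissible pairs at which the estimator is unique.
\end{corollary}

The infimum is inside the probability, so the corollary covers every data-driven or infeasible rule. The same bounds hold in sup-norm, which dominates $\|\cdot\|$. For CCK's rule we can say more.

\begin{theorem}\label{t:cck}
Under the conditions of Theorem~\ref{t:neg}, the procedure of Section~\ref{s:review} satisfies
\[
\|\hat h_{\tilde J}-h_0\|\to_p\infty\qquad\text{and}\qquad\PP\big(h_0(x)\in C_n(x)\ \ \forall x\in[0,1]\big)\to0.
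\]
If $r\ge2$ and $h_0$ is continuously differentiable, then also $\|\hat h_{\tilde J}'-h_0'\|\to_p\infty$.
\end{theorem}

\begin{remark}
These results do not contradict CCK's theorems, whose assumptions fail here. Let $\tau_J\asymp\sup_{s\in\Psi_J}\|s\|/\|Fs\|$ be the sieve measure of ill-posedness, and let $v_J$ be the residual from the least-squares projection of $h_0$ on $\Psi_J$. The stability condition requires $\tau_J\|Fv_J\|\le C\|v_J\|$. But Lemma~\ref{l:approx}(i) gives $\tau_J\ge ce^{cJ}$, while Assumption~\ref{as3} and Lemma~\ref{l:bdry} give $\|Fv_J\|\ge\exp(-J^{3/4})$ for large $J$.

In fact CCK's Assumption 3(i) excludes every identified design with $f\in C^\infty([0,1]^2)$. For such $f$, $\tau_J$ grows faster than any power of $J$. For each fixed spline $s$, that assumption then makes the distance from $Ts$ to $B_{K(J)}$ smaller than any power of $1/K$. A smooth function whose $r'$th derivative is somewhere nonzero lies at distance at least $cK^{-r'}$ from $B_K$. So every $Ts$ would be a polynomial of degree less than $r'$, which contradicts injectivity.
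\end{remark}

\begin{remark}
The results are asymptotic and concern global norms. They do not say at what sample size the failure becomes visible, and they are compatible with good simulation results at small values of $\tilde J$. They do not concern mildly ill-posed designs, polynomial sieves, or estimators with a penalty or a norm constraint.
\end{remark}

\subsection{Main Results: Consistency with Many Instruments}

The next theorem applies to arbitrary designs. The pair $(J,K)$ is now admissible and deterministic. We require
\begin{equation}\label{rates}
K\log K=o(n),\qquad J^3=o(n),\qquad
\begin{cases}J=o(K)&\text{if $f$ is bounded,}\\ J^2=o(K)&\text{otherwise.}\end{cases}
\end{equation}

\begin{theorem}\label{t:pos}
Let Assumptions \ref{as1} and \ref{as2}(i) and condition (\ref{rates}) hold. Suppose there are deterministic $s_n\in\Psi_J$ with
\begin{equation}\label{approx}
\|s_n-h_0\|\to0\qquad\text{and}\qquad\|F(s_n-h_0)\|^2=o(K/n).
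\end{equation}
Then $\hat h_{J,K}$ is consistent.
\end{theorem}

\begin{remark}
Nothing here involves $\tau_J$. If $h_0\in\mathcal H^p(M)$ with $p\le1$, then (\ref{approx}) follows from $J^{-2p}=o(K/n)$, which is a \emph{lower} bound on $J$. The choice $J\asymp n^{1/4}$, $K\asymp n/(\log n)^2$ meets all the conditions for every $p>0$. It does so even when $\tau_J$ is exponential in a power of $n$, so that the first stage is essentially pure noise in almost all directions of the sieve.
\end{remark}

Combining the two sides locates the transition.

\begin{corollary}\label{c:phase}
Let Assumptions \ref{as2} and \ref{as3} hold in Design E or A. Let $J^3=o(n)$ and $K\le n^{1-\epsilon}$ for some $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $J\to\infty$ and $J\le(\log n)^{2-\delta}$ for some $\delta>0$, then $\|\hat h_{J,K}-h_0\|\to_p\infty$.
\item[(ii)] If $J/(\log n)^2\to\infty$, then $\hat h_{J,K}$ is consistent if and only if $K/J\to\infty$.
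\end{enumerate}
\end{corollary}

\subsection{Main Results: Adaptive Estimation in Sup-norm}

We finally turn to the procedure of Section~\ref{s:new}. Define $\Lambda(k)$ and $k_n$ as follows, so that $\Lambda(k_n)\asymp\log n$:
\begin{center}
\begin{tabular}{cccc}\hline\hline
 & Design A & Design E & Design G\\ \hline
$\Lambda(k)$ & $k$ & $k\log k$ & $k^2$\\
$k_n$ & $\log n$ & $\log n/\log\log n$ & $\sqrt{\log n}$\\ \hline
\end{tabular}
\end{center}
Hold the distribution of $(X,W)$ fixed. Let $\mathcal P^p$ be the set of data-generating processes with this design that satisfy (\ref{model}) and Assumption~\ref{as2}(i) with $h_0\in\mathcal H^p(M)$.

\begin{theorem}\label{t:rate}
Let Assumption~\ref{as1} hold. Let $M>0$ and $1/2\le p\le q+1$, and let $a$ be an integer with $0\le a<p$.
\begin{enumerate}
\item[(i)] $\hat k\to_p\infty$, and there is a constant $C_q$ depending only on $q$ such that
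\[
\sup_{\PP\in\mathcal P^p}\PP\big(\|\check h_a-h_0^{(a)}\|_\infty>C_qM\hat k^{a-p}\big)\to0.
\]
\item[(ii)] In Designs G, E and A, $\hat k\ge ck_n$ wpa1. Hence $\check h_a$ converges in sup-norm at the rate $k_n^{a-p}$, uniformly over $\mathcal P^p$.
\item[(iii)] In these designs the rate is minimax. For some $c>0$, with the infimum over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\tilde h}\ \sup_{\PP\in\mathcal P^p}\PP\big(\|\tilde h-h_0^{(a)}\|_\infty\ge ck_n^{a-p}\big)\ge1/2.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The estimator uses neither $p$ nor $M$. If the researcher specifies them, part (i) shows that $\check h_a\pm C_qM\hat k^{a-p}$ is an honest UCB over $\mathcal P^p$, in every design satisfying Assumption~\ref{as1}. Its width has the minimax order in Designs G, E and A. The procedure is meant for the severe regime. It does not attain the polynomial rates available in mildly ill-posed models.
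\end{remark}

\section{Conclusion}\label{s:concl}

In the standard severely ill-posed designs, a small spline sieve does not regularize TSLS, and no rule for choosing $J$ repairs this while $K=O(J)$. Many instruments do regularize it, and they do so without any alignment between the sieve and the operator. Smoothing the resulting fit gives minimax estimators of the structural function and its derivatives.

Two questions remain open. In the Gaussian copula design we show that $J$ must exceed every power of $\log n$ when $K\le n^{1-\epsilon}$, but we do not locate the transition. It would also be useful to know where in the support the divergence is concentrated.

\appendix

\section{Basis Functions and Standard Inequalities}\label{a:basis}

Let $\Pi_J$ and $Q_K$ be the $L^2[0,1]$ projections onto $\Psi_J$ and $B_K$. Let $b^K$ be a vector of orthonormal basis functions for $B_K$.

\paragraph{Splines.} See DeVore and Lorentz (1993). The spaces $\Psi_J$ are nested, with dense union. B-splines are nonnegative, sum to one, and have supports of length at most $r/m$. We have $|\psi(x)|^2\le CJ$ and $\|\varphi-\Pi_J\varphi\|\le C\|\varphi'\|/J$. For $h\in\mathcal H^p(M)$ we have $\|h-\Pi_Jh\|\le CMJ^{-\min(p,1)}$. The determinant of ordered B-splines evaluated at ordered points is nonnegative (Karlin, 1968). The same facts hold for $B_K$.

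\paragraph{Empirical norms.} If $K\log K=o(n)$, then wpa1 $\E_n[b(W)^2]\asymp\|b\|^2$ uniformly over $b\in B_K$, and likewise for $\Psi_J$ (Belloni, Chernozhukov, Chetverikov and Kato, 2015). On this event, for all $i$ and all $y\in\mathbb R^n$,
\begin{equation}\label{gram}
P_{ii}\asymp K/n,\qquad |Py|/\sqrt n\asymp\Big|n^{-1}\sum_ib^K(W_i)y_i\Big|.
\end{equation}
For the first relation, note that $P_{ii}=\sup_{b\in B_K}b(W_i)^2/\sum_lb(W_l)^2$. The lower bound follows by taking a B-spline with $b(W_i)\ge1/r'$.

\paragraph{Polynomials.} On a fixed interval, the coefficients of a polynomial $\pi$ of degree at most $N$, $N\ge1$, are bounded by $C^N\|\pi\|$, and $\|\pi'\|\le CN^2\|\pi\|$ (the $L^2$ Markov inequality). A function that is analytic and bounded by one on a fixed complex neighborhood of the interval is uniformly within $Ce^{-cN}$ of such a polynomial (Bernstein). An even periodic function $g$ is uniformly within $C_j\|g^{(j)}\|_\infty N^{-j}$ of a cosine polynomial of degree $N$ (Jackson).

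\paragraph{Talagrand's inequality.} We use the version of Klein and Rio (2005, Theorems 1.1 and 1.2). Let $Z=\sup_a\sum_i\zeta_{a,i}$ over a countable index set, where the families $(\zeta_{a,i})_a$ are independent over $i$. Suppose that $\E\zeta_{a,i}=0$, $|\zeta_{a,i}|\le U$ and $\sum_i\Var(\zeta_{a,i})\le V$. Then
\begin{equation}\label{tal}
\PP(|Z-\E Z|\ge t)\le2\exp\Big(-\frac{t^2}{2V+4U\E Z+3Ut}\Big).
\end{equation}

\section{Technical Results and Proofs of Main Results}\label{a:proofs}

\subsection{Notation}

For a function $v$, let $\bar v=(Tv(W_i))_{i\le n}$ and $v^\circ=v-\bar v$. Let $\mathbf E$ be the $n\times J$ matrix with rows $e_i'=\psi(X_i)'-T\psi(W_i)'$. Given $\mathbf W=(W_i)_{i\le n}$, the $e_i$ are independent and centered, with $|e_i|^2\le CJ$.

In Design G we identify $L^2[0,1]$ with $L^2$ of the standard normal law through $x=\Phi(t)$. Then $F=F^*$, and $FH_i=\rho^iH_i$ for the orthonormal Hermite polynomials $H_i$. Mehler's formula gives
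\[
\sum_i\rho^{2i}|H_i(z)|^2=(1-\rho^4)^{-1/2}\exp\Big(\frac{\rho^2(\mathrm{Re}\,z)^2}{1+\rho^2}+\frac{\rho^2(\mathrm{Im}\,z)^2}{1-\rho^2}\Big).
\]
By Cauchy--Schwarz, $Fg$ is therefore an entire function of $t$, and
\begin{equation}\label{growth}
|Fg(z)|\le C\|g\|\exp\big(\alpha_0(\mathrm{Re}\,z)^2+C(\mathrm{Im}\,z)^2\big),\qquad\alpha_0=\frac{\rho^2}{2(1+\rho^2)}<\frac14.
\end{equation}
If $\varphi=\sum_ic_iH_i$ has bounded $t$-derivatives, then $\|\varphi^{(j)}\|^2=\sum_ii(i-1)\cdots(i-j+1)c_i^2$. Splitting the Hermite expansion of $\ip\varphi v$ at degree $N\ge2j$ gives
\begin{equation}\label{herm}
|\ip\varphi v|\le|\rho|^{-N}\|\varphi\|\,\|Fv\|+(N/2)^{-j/2}\|\varphi^{(j)}\|\,\|v\|.
\end{equation}

\subsection{Technical Results}

The first four lemmas are deterministic and concern Designs G, E and A.

\begin{lemma}\label{l:approx}
(i) For each $N$ there is a kernel $f_N$ of rank at most $N$ within $L^2$ distance $Ce^{-cN}$ of $f$. In Designs E and A it can be taken to be a polynomial in $x$ of degree less than $N$. (ii) $\|(I-Q_K)Fv\|\le CK^{-c}\|v\|$ for all $v$. (iii) $Q_KF$ is injective on $\Psi_J$ whenever $K\ge J$.
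\end{lemma}

\begin{proof}
Part (i) follows from Bernstein's theorem in E and A, and from the Hermite expansion in G.

For (ii), in E and A we have $\|(Fv)'\|\le C\|v\|$. In G, modify $Fv$ outside $|t|\le L$ by extending it as a constant on each side. By (\ref{growth}) this changes it by at most $Ce^{-cL^2}\|v\|$ in norm. By (\ref{growth}) and Cauchy's estimate, the modified function has derivative at most $Ce^{L^2}\|v\|$ in the original variable. Take $e^{L^2}=\sqrt K$.

For (iii), in G and E the density has the form $g_1(x)g_2(w)e^{t(x)\theta(w)}$ on the open square, with $t$ and $\theta$ strictly monotone. So $\det[f(x_j,w_i)]$ has a constant nonzero sign for ordered points (Karlin, 1968). Consider the matrix of $F$ between the B-spline bases. By the Cauchy--Binet formula, its leading $J\times J$ minor is the integral of this determinant against two B-spline determinants. These are nonnegative, and by linear independence they are not almost everywhere zero. So the minor is nonzero.

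In A, use orthonormal bases whose first element is the constant. The first row and column of the matrix of $F$ are nonrandom, with corner entry one. For large $N$, the remaining block is a surjective affine function of $(\xi_{jl})_{j,l\le N}$, given the other $\xi_{jl}$. The Schur complement of the corner thus has a density, and it has full rank almost surely.
\end{proof}

\begin{lemma}\label{l:mom}
For all integers $k\ge2$ and $0\le j\le k$ and all $v\in L^2$,
\begin{equation}\label{mom}
|\ip{x^j}v|\le e^{C\Lambda(k)}\|Fv\|+e^{-k}\|v\|.
\end{equation}
Consequently, if $\varphi=\sum_{j\ge0}c_jx^j$ with $\sum_j|c_j|e^j\le e^k$, then
\begin{equation}\label{mom2}
|\ip\varphi v|\le e^{C\Lambda(k)}\|Fv\|+2e^{-k}\|v\|.
\end{equation}
\end{lemma}

\begin{proof}
To deduce (\ref{mom2}), apply (\ref{mom}) with $2k$ in place of $k$, and note that $\sum_{j>2k}|c_j|\le e^{-k}$. We now prove (\ref{mom}). Below, $C_1$ is a large integer, and the other constants do not depend on it until it is fixed.

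\underline{Design G.} The function $\Phi(t)^j$ is bounded by $C^k$ on the strip $|\mathrm{Im}\,t|\le1$. Its $i$th derivative on the real line is therefore at most $i^iC^k$. Apply (\ref{herm}) with derivative order $i=C_1k$ and $N=18i^2$. The coefficient of $\|v\|$ is at most $3^{-i}C^k\le e^{-k}$.

\underline{Design E.} Let $G(\vartheta)=\int vg_1e^{\vartheta t}\,dx$, so that $Fv(w)=g_2(w)G(\theta(w))$. The $L^2$ norm of $G$ on the interval $\theta([0,1])$ is at most $C\|Fv\|$. Fix $\theta_0$ in this interval and let $\mu_i=G^{(i)}(\theta_0)=\int vg_1e^{\theta_0t}t^i\,dx$. On the interval, the Taylor polynomial of $G$ of degree $2N-1$ differs from $G$ by at most $C^N\|v\|/(2N)!$. Bounding its coefficients $\mu_i/i!$ by its norm gives
\[
|\mu_i|\le C^N\big(N!\,\|Fv\|+\|v\|/N!\big),\qquad i\le N.
\]
Write $x^j=g_1(x)e^{\theta_0t(x)}H(t(x))$. The function $H$ is bounded by $C$ on $t([0,1])$, and it is analytic and bounded by $C^k$ on a fixed complex neighborhood. So it is within $C^ke^{-cN}$ of a polynomial of degree $N=C_1k$, whose coefficients are at most $C^N$. Thus
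\[
|\ip{x^j}v|\le C^NN!\,\|Fv\|+\big(C^N/N!+C^ke^{-cN}\big)\|v\|.
\]
This gives (\ref{mom}) when $C_1$ is large.

\underline{Design A.} Write the Legendre coefficients of $f$ as $\varrho^{j+l}\Xi_{jl}$. The $\Xi_{jl}$ are bounded and $\Xi_{00}=1$. Let $\Xi_N=(\Xi_{jl})_{0\le j,l\le N}$. The Schur complement $S$ of $\Xi_{00}$ in $\Xi_N$ is a nonrandom matrix plus $\eta_0(\xi_{jl})_{1\le j,l\le N}$. We have $\|S^{-1}\|^2\le\sum_ld_l^{-2}$, where $d_l$ is the distance from column $l$ to the span of the others. A unit normal to that span has a coordinate of size at least $N^{-1/2}$. Hence $\PP(d_l\le N^{-3})\le N^{-5/2}/\eta_0$. By the Borel--Cantelli lemma, almost surely $\|S^{-1}\|\le N^{7/2}$, and so $\|\Xi_N^{-1}\|\le N^5$, for all large $N$.

Let $x^j=\sum_{i\le k}c_iL_i$, so that $\sum_ic_i^2\le1$. With $N=C_1k$, put $z=\Xi_N^{-1}(\varrho^{-i}c_i)_{i\le N}$ and $g=\sum_{l\le N}\varrho^{-l}z_lL_l$. The $i$th Legendre coefficient of $F^*g$ equals $c_i$ for $i\le N$. For $i>N$ it is at most $CN^6\varrho^{i-k}$ in size. So $\|F^*g-x^j\|\le CN^6\varrho^{N-k}\le e^{-k}$, while $\|g\|\le N^5\varrho^{-N-k}$. Now use $\ip{x^j}v=\ip g{Fv}+\ip{x^j-F^*g}v$.
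\end{proof}

Put $\beta=1/\bar\lambda$, so that $\beta=1/2$ in Designs E and A and $\beta=0$ in Design G. The next lemma says that the first cell is visible to the instruments at subexponential cost.

\begin{lemma}\label{l:bdry}
Let $\chi\in C_c^\infty(0,1)$, extended by zero, and let $\chi_m(x)=\chi(mx)$. For all $\delta,D>0$, all sufficiently large $m$ and all $v$,
\[
|\ip{\chi_m}v|\le\exp(m^{\beta+\delta})\|Fv\|+m^{-D}\|v\|.
\]
\end{lemma}

\begin{proof}
In E and A, consider the even periodic function $y\mapsto\chi(m\sin^2(y/2))$. On its support the $i$th derivative of $m\sin^2(y/2)$ is $O(m^{i/2})$. So its own $j$th derivative is $O(m^{j/2})$. Apply Jackson's theorem with $j$ large. It yields a polynomial in $x=\sin^2(y/2)$ of degree $k=\lceil m^{(1+\delta)/2}\rceil$ that is uniformly within $m^{-D-1}$ of $\chi_m$. Its coefficients satisfy $\sum_j|c_j|e^j\le e^{Ck}$. Now apply (\ref{mom2}) with $\lceil Ck\rceil$ in place of $k$.

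In G, let $\varphi(t)=\chi(m\Phi(t))$. On its support $\Phi(t)\asymp1/m$ and $|t|\le C\sqrt{\log m}$. By the Mills ratio bound, $|m\Phi^{(i)}(t)|\le C_i(\log m)^{i/2}$ there. Hence $\|\varphi^{(j)}\|\le C_j(\log m)^{j/2}$. Apply (\ref{herm}) with $N=\lceil m^{\delta/2}\rceil$ and $j$ large.
\end{proof}

\begin{lemma}\label{l:samp}
There is $C$ with the following property. Let $k\ge2$, let $\Pi$ be the projection onto the splines of order $r$ or $r'$ on at least $Ck$ equal cells, and let $\varphi=Fg$ or $\varphi=F^*g$. Then
\[
\|\varphi\|\le e^{Ck\log k}\|\Pi\varphi\|+e^{-k}\|g\|.
\]
\end{lemma}

\begin{proof}
Suppose an interval has length $\ell$ at least $4\max(r,r')$ times the cell width. Let $\sigma$ be the sum of the B-splines supported in it. Then $0\le\sigma\le1$, and $\sigma=1$ on the middle half. Since $\ip\varphi\sigma=\ip{\Pi\varphi}\sigma$, the mean value theorem gives a point of the interval at which
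\begin{equation}\label{node}
|\varphi|\le2\ell^{-1/2}\|\Pi\varphi\|.
\end{equation}
So any interval of length $2N\ell$ contains $N$ nodes that satisfy (\ref{node}) and are at least $\ell$ apart.

In E and A, Cauchy's estimate gives $\|\varphi^{(k)}\|_\infty\le C_0^kk!\,\|g\|$ for some $C_0\ge1$. Take any subinterval of $[0,1]$ of length $1/(eC_0)$, and choose $k$ nodes in it with $\ell=1/(2eC_0k)$. On this subinterval, the polynomial interpolating $\varphi$ at the nodes is at most $k(2k)^k\cdot2\ell^{-1/2}\|\Pi\varphi\|$ by Lagrange's formula. The interpolation error is at most $e^{-k}\|g\|$. This proves the claim, even in sup-norm.

In G, choose $N=C_1k$ nodes in $[1/4,3/4]$ with $\ell=1/(4N)$. In the variable $t$ they lie in $[-1,1]$ and are still at least $\ell$ apart. Interpolate in $t$ on $|t|\le\eta\sqrt N$, where $\eta<1$ and $\eta\sqrt N\ge1$. The interpolant is at most $e^{CN\log N}\|\Pi\varphi\|$ there. By (\ref{growth}) and Cauchy's estimate on circles of radius $\sqrt N$, we have $|\varphi^{(N)}|/N!\le N^{-N/2}e^{CN}\|g\|$ there. So the interpolation error is at most $(2\eta e^C)^N\|g\|$, which is at most $e^{-N}\|g\|$ for a small fixed $\eta$. Since $\alpha_0<1/4$, the region $|t|>\eta\sqrt N$ contributes at most $Ce^{-cN}\|g\|$ to $\|\varphi\|$. Take $C_1$ large.
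\end{proof}

The last lemma holds for arbitrary designs. It makes the penalty in (\ref{ridge}) precise.

\begin{lemma}\label{l:many}
Let Assumption \ref{as1}(i) and condition (\ref{rates}) hold. There are $c,C>0$ such that for every $\epsilon>0$, wpa1, all $s\in\Psi_J$ satisfy
\[
|Ps^\circ|\le C\sqrt K\|s\|,\qquad|Ps|\ge c\sqrt K\|s\|,\qquad\|Fs\|\le\epsilon|Ps|/\sqrt K.
\]
\end{lemma}

\begin{proof}
Throughout, $\|s\|=1$ and all bounds are uniform in $s$. Let $V_s(w)=\Var(s(X)|W=w)$. Then $V_s\le V$, where $V=C$ if $f$ is bounded and $V=CJ$ otherwise. Condition (\ref{rates}) says that $JV=o(K)$. Since $J^2=o(n)$, Chebyshev's inequality in Frobenius norm gives
\begin{equation}\label{lln}
\E_nV_s(W)=\E V_s(W)+o_p(1),\qquad\E_n[T(s^2)(W)]\le C+o_p(1).
\end{equation}

\underline{Step 1: concentration.} Let $R$ be a $\mathbf W$-measurable projection matrix whose range lies in that of $P$. We claim that
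\begin{equation}\label{conc}
|Rs^\circ|=\Big(\sum_iR_{ii}V_s(W_i)\Big)^{1/2}+o_p(\sqrt K).
\end{equation}
Condition on $\mathbf W$ in the event where (\ref{gram}) holds and $\E_nV_s\le C$ for all $s$. Then $Z=|Rs^\circ|$ has second moment $\sum_iR_{ii}V_s(W_i)\le CK$. Also, $Z$ is the supremum of $\sum_ia_is_i^\circ$ over unit vectors $a$ in the range of $R$, and these satisfy $a_i^2\le P_{ii}\le CK/n$. So (\ref{tal}) applies with this $V$ and with $U=C\sqrt{JK/n}$.

Integrating (\ref{tal}) gives $\Var Z\le C(V+U\sqrt K+U^2)=o(K)$. Hence $\E Z=(\E Z^2)^{1/2}+o(\sqrt K)$. For fixed $\eta\in(0,1/2)$ and $t=\eta\sqrt K$, the exponent in (\ref{tal}) is at least $c\eta^2/(V/K+\sqrt{J/n})$ in size. By (\ref{rates}) this is of larger order than $J$. A union bound therefore gives (\ref{conc}), with error at most $2\eta\sqrt K$, on an $\eta$-net of the unit sphere with at most $(3/\eta)^J$ points. Both sides are seminorms in $s$. They are at most $C\sqrt K$ on the net, and hence on the sphere. So the error is at most $C\eta\sqrt K$ on the sphere, which proves (\ref{conc}). The case $R=P$ gives the first inequality of the lemma.

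\underline{Step 2: fixed directions.} Fix $g\in L^2$ and let $g_n=Q_Kg$, so that $g_n\to g$. The vector $(\E_n-\E)[g_n(W)\psi(X)]$ has mean square at most $CJ\|g\|^2/n$. Also $|\E_n[g_n(W)s(X)]|\le C\|g\|\,|Ps|/\sqrt n$ wpa1. Hence $|\ip g{Fs}|\le C\|g\|\,|Ps|/\sqrt n+o_p(1)$. As $F$ is compact, for every $\eta>0$ there is $C_\eta$ such that wpa1
\begin{equation}\label{compact}
\|Fs\|\le C_\eta|Ps|/\sqrt n+\eta.
\end{equation}

\underline{Step 3: lower bound.} Let $R_1$ be the projection onto $\{P\bar s:s\in\Psi_J\}$. It is $\mathbf W$-measurable and has rank at most $J$. So $\sum_i(R_1)_{ii}V_s(W_i)\le JV=o(K)$. Since $(P-R_1)\bar s=0$, displays (\ref{gram}), (\ref{lln}) and (\ref{conc}) give
\[
|Ps|\ge|(P-R_1)s^\circ|\ge|Ps^\circ|-|R_1s^\circ|\ge c\sqrt K\,(\E V_s(W))^{1/2}-o_p(\sqrt K).
\]
Moreover $\E V_s(W)=\E[s(X)^2]-\E[Ts(W)^2]\ge c-C\|Fs\|^2$. Therefore $1\le C(|Ps|/\sqrt K+\|Fs\|)+o_p(1)$. Inserting (\ref{compact}) with small $\eta$ proves the second inequality. The third follows from the second, from (\ref{compact}), and from $K=o(n)$.
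\end{proof}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Theorem~\ref{t:neg}]
\underline{Part (i), step 1: a competitor with a tiny residual.} Choose $\delta>0$ with $\beta+3\delta<\min(1,1/\lambda)$. Let $m$ be the number of cells of $\Psi_J$. Put $k_1=\lceil m^{\beta+2\delta}\rceil$ and $k_2=\lceil m^{\beta+3\delta}\rceil$. If $J_0$ is large, Lemma~\ref{l:samp} applies with $k_1$ and $k_2$ to $\Psi_J$, and also to $B_K$ because $K\ge J$. With $M_2=e^{Ck_2\log k_2}$, it gives
\[
|\ip{h_0}{F^*g}|\le\|h_0\|\big(M_2\|\Pi_JF^*g\|+e^{-k_2}\|g\|\big)\qquad\text{for all }g.
\]
Apply the Hahn--Banach theorem to the functional $(\Pi_JF^*g,g)\mapsto\ip{h_0}{F^*g}$ on a subspace of $\Psi_J\times L^2$. We obtain $s^*\in\Psi_J$ and $g^*\in L^2$ with $\ip{h_0}{F^*g}=\ip{s^*}{F^*g}+\ip{g^*}g$ for all $g$, and with $\|s^*\|\le M_2\|h_0\|$ and $\|g^*\|\le e^{-k_2}\|h_0\|$. Thus
\[
\|s^*\|\le CM_2,\qquad\|F(h_0-s^*)\|\le Ce^{-k_2}.
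\]

\underline{Part (i), step 2: TSLS has a tiny residual.} By nestedness, (\ref{gram}) holds wpa1 for all $K\le n^{1-\epsilon}$ at once. The matrix $(\E_n-\E)[b^K(W)(Y,\psi(X)')]$ has expected squared Frobenius norm at most $CJK/n$. There are $O(\log^2n)$ pairs $(J,K)$. By Markov's inequality, wpa1 all these matrices have norm at most $n^{-\epsilon/3}$. Note also that $|\E[b^K(W)(Y-s(X))]|=\|Q_KF(h_0-s)\|$.

Let $v=h_0-\hat h_{J,K}$. The inequality $|P(Y-\hat h_{J,K})|\le|P(Y-s^*)|$ now yields
\[
\|Q_KFv\|\le Ce^{-k_2}+Cn^{-\epsilon/3}(M_2+\|v\|)\le Ce^{-k_2}(1+\|v\|).
\]
The last step uses $k_2\log k_2=o(\log n)$, which holds uniformly over $J\le(\log n)^\lambda$. Lemma~\ref{l:samp} with $k_1$ then gives, for $J_0$ large,
\[
\|Fv\|\le Ce^{Ck_1\log k_1-k_2}(1+\|v\|)+e^{-k_1}\|v\|\le2e^{-k_1}(1+\|v\|).
\]

\underline{Part (i), step 3: a tiny residual forces a large error.} Take $\chi$ from Assumption~\ref{as3}. Every $s\in\Psi_J$ is a polynomial of degree less than $r$ on $[0,1/m)$, so $\ip{\chi_m}v=\ip{\chi_m}{h_0}$. By Lemma~\ref{l:bdry} with $D=D_0+B+1$,
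\[
m^{-D_0}\le2\exp(m^{\beta+\delta}-k_1)(1+\|v\|)+m^{-D}\|v\|\le2m^{-D}(1+\|v\|).
\]
Hence $\|v\|\ge m^{B+1}/2-1\ge J^B$ for $J_0$ large.

\underline{Part (ii), step 1: half of the eigenvalues are of noise size.} Take $N=O(\log n)$ such that $f_N$ from Lemma~\ref{l:approx}(i) is within $1/n$ of $f$. The matrix $\bPsi-\mathbf E$ has rows $T\psi(W_i)'$. It is the sum of a matrix of rank at most $N$ and a remainder. By Bessel's inequality, the squared Frobenius norm of the remainder is at most $C\sum_i\|(f-f_N)(\cdot,W_i)\|^2$. This bound does not depend on $J$ and has mean $O(1/n)$.

Given $\mathbf W$, the squared Frobenius norm of $P\mathbf E$ is $\sum_{i,l}P_{il}e_i'e_l$. It has mean at most $CJK$ and variance at most $CJ^2\sum_{i,l}P_{il}^2\le CJ^2K$. So it is $O(JK)$ outside an event of probability $C/K\le C/J$. These probabilities can be summed over pairs, because the grids are dyadic:
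\begin{equation}\label{union}
\sum_{(J,K):\,J\ge(\log n)^\lambda}J^{-1}=O\big((\log n)^{1-\lambda}\big)\to0.
\end{equation}
Thus wpa1, for all these pairs, $P\bPsi$ is a matrix of rank at most $N\le J/4$ plus a matrix of squared Frobenius norm at most $CJK$. The latter has at most $J/4$ squared singular values above $4CK$. By Weyl's inequality, with $C_2=4C$,
\begin{equation}\label{eig}
\text{at least }L=\lceil J/2\rceil\text{ eigenvalues of }\bPsi'P\bPsi\text{ are at most }C_2K.
\end{equation}

\underline{Part (ii), step 2: anti-concentration.} Condition on all $(X_i,W_i)$, and suppose that (\ref{eig}) holds and $\bPsi'P\bPsi$ is nonsingular. Let $\gamma_1,\dots,\gamma_L$ be these eigenvalues, with orthonormal eigenvectors $z_j$. The vectors $P\bPsi z_j/\sqrt{\gamma_j}$ are orthonormal; let $O$ be the matrix with these columns. Let $\hat c$ and $c_0$ be the coefficient vectors of $\hat h_{J,K}$ and $\Pi_Jh_0$. Then
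\[
\big(\sqrt{\gamma_j}\,z_j'(\hat c-c_0)\big)_{j\le L}=\mu+O'\nu,
\]
where $\mu$ is fixed under the conditioning and $\nu=(\nu_i)_{i\le n}$. Hence $\|\hat h_{J,K}-h_0\|^2\ge|\mu+O'\nu|^2/(C_2K)$. By Assumption~\ref{as2}(ii), $|\mu+O'\nu|^2$ has mean at least $|\mu|^2+cL$ and variance at most $C(|\mu|^2+L)$. So it exceeds $cL/2$ outside an event of probability $C/J$. Conclude by (\ref{union}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:neg}]
Apply both parts of Theorem~\ref{t:neg} with $\lambda=3/2$, $\epsilon=1/2$ and $B=1$. This covers all $J\ge J_0$. By Assumption~\ref{as3}, $h_0$ is at positive distance from each of the finitely many remaining spaces $\Psi_J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cck}]
\underline{Step 1: the range of $\tilde J$.} For fixed $J$, Lemma~\ref{l:approx}(iii) and the law of large numbers show that $\hat s_J$ has a positive limit. So (\ref{jmax}) holds at $J$ wpa1. Let $J^*$ be the first grid point above $(\log n)^{3/2}$. By (\ref{eig}) and the equivalence of empirical and population norms, $n\hat s_{J^*}^2\le CJ^*$ wpa1. So (\ref{jmax}) fails at $J^*$. It follows that $\hat J_{\max}\to_p\infty$, and that wpa1 $\hat J_{\max}<J^*$ and (\ref{jmax}) holds for all $J\le\hat J_{\max}$. Hence $\tilde J\to_p\infty$. Theorem~\ref{t:neg}(i) gives, wpa1,
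\[
\Delta_n:=\|\hat h_{\tilde J}-h_0\|_\infty\ge\|\hat h_{\tilde J}-h_0\|\ge\tilde J.
\]
Constants belong to both $\Psi_J$ and $B_K$. The normal equations therefore give $\E_n[(\hat h_{\tilde J}-h_0)(X)]=\E_nu=o_p(1)$. In the differentiable case this implies $\Delta_n\le\|\hat h_{\tilde J}'-h_0'\|+o_p(1)$, which proves the claim about derivatives.

\underline{Step 2: standard errors.} Let $J=\tilde J$. The vector $a(x)=P\bPsi(\bPsi'P\bPsi)^{-1}\psi(x)$ lies in the range of $P$. By (\ref{jmax}), wpa1,
\[
|a(x)|^2=\psi(x)'(\bPsi'P\bPsi)^{-1}\psi(x)\le CJ/(n\hat s_J^2)\le C/J.
\]
Since $\E[u^4|W]\le C$ and $K(J^*)^2=o(n)$, Chebyshev's inequality in Frobenius norm shows that wpa1 $\E_n[b(W)^2u^2]\le C\,\E_n[b(W)^2]$ for all $b\in B_{K(J^*)}$. Thus $\sum_ia_i(x)^2u_i^2\le C|a(x)|^2$. As $|\hat u_i|\le|u_i|+\Delta_n$, we obtain $\sup_x\hat\sigma_{\tilde J}(x)\le C(1+\Delta_n)\tilde J^{-1/2}$.

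\underline{Step 3: critical values.} On each cell of $\Psi_{\hat J_{\max}}$, each process $D_J^*$ or $D_J^*-D_{J_2}^*$ is a polynomial of degree less than $r$. Given the data, its coefficients are centered and jointly Gaussian. Its studentized supremum over the cell is therefore at most the length of a standard normal vector in $\mathbb R^r$. There are at most $\hat J_{\max}^3$ combinations of a cell and a process, and $\alpha,\hat\alpha\ge1/\hat J_{\max}$ wpa1. A union bound gives $z^*,\theta^*\le C(\log\hat J_{\max})^{1/2}\le C\tilde J^{1/4}$.

By Steps 2 and 3, the half-width (\ref{width}) is $o_p(\Delta_n)$ uniformly in $x$. So wpa1 the band misses $h_0$ at a point where the error exceeds $\Delta_n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pos}]
By Lemma~\ref{l:many} the estimator is unique wpa1. Let $\Delta=\hat h_{J,K}-s_n$ and $d=h_0-s_n$. The normal equations give
\begin{equation}\label{foc}
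|P\Delta|^2=\Delta'Pu+\Delta'Pd.
\end{equation}

\underline{Step 1: boundedness and weak convergence.} We have $\E[|Pu|^2\,|\,\mathbf W]\le\bar\sigma^2K$. By (\ref{gram}) and (\ref{approx}),
\[
|Pd|\le|\bar d|+|Pd^\circ|=O_p\big(\sqrt n\|Fd\|+\sqrt K\|d\|\big)=o_p(\sqrt K).
\]
So (\ref{foc}) yields $|P\Delta|=O_p(\sqrt K)$ and $\Delta'Pd=o_p(K)$. Lemma~\ref{l:many} then gives $\|\Delta\|=O_p(1)$ and $\|F\Delta\|=o_p(1)$. Since $F$ is injective, the range of $F^*$ is dense. Hence
\begin{equation}\label{weak}
\ip\Delta\varphi=o_p(1)\qquad\text{for every }\varphi\in L^2.
\end{equation}

\underline{Step 2: reduction to the many-instrument bias.} With $R_1$ as in the proof of Lemma~\ref{l:many},
\[
|\bar\Delta'Pu|=|(P\bar\Delta)'R_1u|\le(|P\Delta|+|P\Delta^\circ|)\,|R_1u|=O_p(\sqrt{KJ})=o_p(K).
\]
Given $\mathbf W$, the vector $\mathbf E'Pu=\sum_{i,l}P_{il}e_iu_l$ has mean $\sum_iP_{ii}\E[\psi(X)u|W_i]$. Its mean squared deviation is at most $CJ\sum_{i,l}P_{il}^2\le CJK$. Let $\Gamma s(w)=\E[s(X)u|W=w]$ for nonrandom $s$, and apply this linear operator to $\Delta$. We obtain
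\[
|\Delta'Pu|\le\Big|\sum_iP_{ii}\Gamma\Delta(W_i)\Big|+o_p(K)\le CK\,\E_n|\Gamma\Delta(W)|+o_p(K).
\]

\underline{Step 3: the bias vanishes by compactness.} Write $u=u_1+u_2$ with $u_1=u1\{|u|\le L\}$, and split $\Gamma=\Gamma_1+\Gamma_2$ accordingly. By Cauchy--Schwarz and (\ref{lln}), wpa1,
\[
\E_n|\Gamma_2\Delta(W)|\le C\|\Delta\|\,(\E u_2^2+o_p(1))^{1/2}.
\]
Next, $\Gamma_1s(w)=\ip s{\kappa_w}$ with $\kappa_w(x)=\E[u_1|X=x,W=w]f(x,w)/f_W(w)$. Assumption~\ref{as1}(i) gives $\E\|\kappa_W\|^2<\infty$. Let $\mathcal L_N$ be the projection onto polynomials of degree at most $N$. Then
\[
\E_n|\Gamma_1\Delta(W)|\le\|\mathcal L_N\Delta\|\,\E_n\|\kappa_W\|+\|\Delta\|\,\E_n\|\kappa_W-\mathcal L_N\kappa_W\|.
\]
The first term is $o_p(1)$ by (\ref{weak}). The last average converges to $\E\|\kappa_W-\mathcal L_N\kappa_W\|$, which tends to zero as $N\to\infty$. Letting $n$, then $N$, then $L$ tend to infinity shows that $\E_n|\Gamma\Delta(W)|=o_p(1)$.

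By (\ref{foc}), $|P\Delta|^2=o_p(K)$. Lemma~\ref{l:many} gives $\|\Delta\|=o_p(1)$, and the result follows from $\|d\|\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:phase}]
Part (i) follows from Theorem~\ref{t:neg}(i). In part (ii), if $K/J$ is bounded along a subsequence, then Theorem~\ref{t:neg}(ii) rules out consistency. If $K/J\to\infty$, then (\ref{rates}) holds because $f$ is bounded. It remains to verify (\ref{approx}).

Let $k=\lfloor c\sqrt J\rfloor$ with $c$ small. For polynomials $\pi$ of degree at most $k$, the Markov inequality gives $\|\pi-\Pi_J\pi\|\le Ck^2\|\pi\|/J\le\|\pi\|/2$. So $\|\pi\|\le2\|\Pi_J\pi\|$. Let $d=h_0-\Pi_Jh_0$. The functional $\Pi_J\pi\mapsto\ip d\pi$ is then well defined, with norm at most $2\|d\|$. It is represented by some $\tilde s\in\Psi_J$ with $\|\tilde s\|\le2\|d\|$.

Put $s_n=\Pi_Jh_0+\tilde s$. Then $\|h_0-s_n\|\le3\|d\|\to0$, and $h_0-s_n$ is orthogonal to all polynomials of degree at most $k$. By Lemma~\ref{l:approx}(i), $\|F(h_0-s_n)\|\le Ce^{-c\sqrt J}=o(n^{-1/2})$.
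\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
The moment matrix $(\int_{-kx}^{k(1-x)}z^{i+j}\omega(z)\,dz)_{i,j\le q}$ has eigenvalues bounded above and away from zero, uniformly in $k$ and $x$. This is because the range of integration contains $[0,1/2]$ or $[-1/2,0]$. Hence $S_k^av(x)=\ip{\varphi}v$ with
\begin{equation}\label{kernel}
\varphi(y)=k^{a+1}\pi(k(y-x))\,\omega(k(y-x)),
\end{equation}
where $\pi$ has degree at most $q$ and uniformly bounded coefficients. In particular $\|\varphi\|\le Ck^{q+1}$. The smoother reproduces polynomials of degree at most $q$, and $\int(1+|z|)^{2q+1}\omega(z)\,dz<\infty$. Taylor's theorem therefore gives a constant $C_q$ with
\begin{equation}\label{bias}
\|S_k^ah_0-h_0^{(a)}\|_\infty\le\tfrac12C_qMk^{a-p}.
\end{equation}
Note also that $\mathrm{se}_k$ is the supremum of $|\ip\varphi s|/|Ps|$ over $s\in\Psi_J$ and over the kernels (\ref{kernel}). The chosen $J$ and $K$ satisfy (\ref{rates}), and $\hat k$ depends only on $(X_i,W_i)_{i\le n}$.

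\underline{Part (i).} For fixed $k$ the kernels form a relatively compact subset of $L^2$, and the range of $F^*$ is dense. So for each $\eta>0$ there is $C_\eta$ with $|\ip\varphi s|\le C_\eta\|Fs\|+\eta\|s\|$ for all of them. Lemma~\ref{l:many} gives $\sqrt K\,\mathrm{se}_k=o_p(1)$. Hence $\hat k\to_p\infty$.

Let $s_n=\Pi_Jh_0$. Since $p\ge1/2$, we have $\|h_0-s_n\|\le Cn^{-1/8}$. Thus $\E|P(Y-s_n)|^2\le C(K+n^{3/4})\le CK$, uniformly over $\mathcal P^p$. The vector $P(\hat h_{J,K}-s_n)$ is a projection of $P(Y-s_n)$, so its length is $O_p(\sqrt K)$. Therefore
\[
\|S_{\hat k}^a(\hat h_{J,K}-h_0)\|_\infty\le\mathrm{se}_{\hat k}\,O_p(\sqrt K)+C\hat k^{q+1}n^{-1/8}=O_p(\hat k^{-q-2})=o_p(\hat k^{a-p})
\]
uniformly over $\mathcal P^p$, where we used $\hat k\le\log n$. Combine this with (\ref{bias}).

\underline{Part (ii).} Take a space $B_{K_0}\subset B_K$ with $K_0\asymp n^{1/4}$. The matrix $(\E_n-\E)[b^{K_0}(W)\psi(X)']$ is $O_p(n^{-1/4})$ in Frobenius norm. By (\ref{gram}), Lemma~\ref{l:approx}(ii) and Lemma~\ref{l:many}, there is $c_1>0$ such that wpa1, for all $s\in\Psi_J$,
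\[
\|Fs\|\le C|Ps|/\sqrt n+(n^{-1/5}+CK_0^{-c})\|s\|\le n^{-c_1}|Ps|/\sqrt K.
\]
The kernel (\ref{kernel}) is entire and bounded by $e^{Ck}$ on the disc $|y|\le2e$. So its Taylor coefficients satisfy $\sum_j|c_j|e^j\le2e^{Ck}$. By (\ref{mom2}) and Lemma~\ref{l:many},
\[
\sqrt K\,\mathrm{se}_k\le e^{C\Lambda(k)}n^{-c_1}+Ce^{-k}.
\]
For $k=\lfloor ck_n\rfloor$ with $c$ small, the right side is eventually below $k^{-q-2}$.

\underline{Part (iii).} Let $Y=Th(W)+\nu$, where $\nu\sim N(0,\bar\sigma^2/2)$ is independent of $(X,W)$. This satisfies (\ref{model}) with $h_0=h$, and it satisfies Assumption~\ref{as2}(i) when $\|h\|_\infty$ is small. The Kullback--Leibler divergence between the samples generated by $h$ and by $0$ is at most $Cn\|Fh\|^2$. We construct smooth functions $v_k$ with
\begin{equation}\label{alt}
\|v_k^{(i)}\|_\infty\asymp k^i\quad(0\le i\le q+1),\qquad\|Fv_k\|\le Ce^{-c\Lambda(k)}
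\end{equation}
for large $k$. Given these, take $h=ck^{-p}v_k$ with $k=\lceil C_1k_n\rceil$. For $c$ small, $h\in\mathcal H^p(M)$. For $C_1$ large, the divergence tends to zero. Since $\|h^{(a)}\|_\infty\asymp k_n^{a-p}$, the two-point testing bound gives the result.

Fix a nonzero $\chi_0\in C_c^\infty(0,1)$ and let
\[
V_k(y)=\binom k{\lfloor k/2\rfloor}^{-1}\sum_{j=0}^k(-1)^j\binom kj\chi_0((k+1)y-j).
\]
The summands have disjoint supports in $[0,1]$, so $\|V_k^{(i)}\|_\infty=(k+1)^i\|\chi_0^{(i)}\|_\infty$. Being a $k$th difference, $V_k$ is orthogonal to polynomials of degree less than $k$.

In Design A take $v_k=V_k$ and use Lemma~\ref{l:approx}(i). In Design E we may normalize $t([0,1])=[0,1]$. Take $v_k=V_k(t)|t'|/g_1$. Then $Fv_k(w)=g_2(w)\int_0^1V_k(y)e^{\theta(w)y}\,dy$, which is $O(C^k/k!)$ by Taylor's theorem. The derivative bounds follow from the chain rule.

In Design G take $v_k(\Phi(t))=e^{-(q+2)t^2}\cos(kt)$. The derivative bounds follow from $d/dx=\sqrt{2\pi}\,e^{t^2/2}\,d/dt$. The product of $e^{-(q+2)t^2}$ and the conditional density of $t$ given $W$ is a multiple, at most one, of a normal density with fixed variance. Its Fourier transform at $k$ is at most $e^{-ck^2}$ in size, so $\|Fv_k\|_\infty\le e^{-ck^2}$. This proves (\ref{alt}) in all three designs.
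\end{proof}

\end{document}
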